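# A Curse of Dimensionality for Moment Restrictions in Short-Panel VAR(1) Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The panel VAR(1) logit model with fixed effects admits closed-form moment restrictions for any number $M$ of binary outcomes (Dano, 2023). We show that in short panels no choice of restrictions escapes an exponential cost in $M$. We assume bounded indices, generic interaction coefficients, fixed effects whose support contains an open set, and continuous variation in outcome-specific regressors. Every moment function free of the fixed effects then has a mean absolute value that is exponentially small in $M$ relative to its standard deviation. As a consequence, the semiparametric variance bound of each lag coefficient grows exponentially in $M$, even when all other coefficients are known. With three periods, this holds on every connected network of reciprocal interactions, including a line. When all outcomes interact, it holds for up to $M+1$ periods, and it extends to the model without regressors if the lag matrix is uniformly nonsingular.

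## 1 Introduction

Many questions about state dependence involve several outcomes at once, such as whether one drug leads to another or whether illness leads to unemployment. The first-order vector autoregressive logit model, VAR(1) for short, is a natural framework for them. Each of $M$ binary outcomes responds to its own lag, to the lags of other outcomes, to strictly exogenous regressors and to its own fixed effect.

Honoré and Kyriazidou (2019) treated the bivariate model by conditional likelihood. Building on functional differencing (Bonhomme, 2012) and on the scalar results of Kitazawa (2022) and Honoré and Weidner (2025), Dano (2023) obtained moment functions for every $M$. They allow unrestricted regressors and need only three periods after the initial one. Dano, Honoré and Weidner (2026) have since given a broader construction based on reordering periods.

These formulas make the dimension look harmless. Yet Dano (2023) reports difficulties already at $M=3$. Two of the eight moment functions in his application vanish for more than 99.5% of the sample, and a rescaling that works in his bivariate simulations breaks down. He leaves open whether his family is exhaustive. One might therefore hope that other moment functions, better instruments or a few more periods would handle larger systems.

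In this paper we show that they cannot, under the conditions of Section 2. These require a short panel, bounded indices, generic coefficients on a connected network, nondegenerate fixed effects and variation of the indices over time. Every valid moment function $\psi$, whether known or not, then satisfies
$$(\mathbb E|\psi|)^2\le Ce^{-cM}\,\mathbb E[\psi^2].$$
It follows that every regular estimator of a lag coefficient has asymptotic variance at least $e^{cM}/C$. When the other coefficients are known, the variance bound is also at most $e^{CM}$, so exponential growth is the correct order. Sparsity does not help by itself. With regressors, for every fixed panel length $T$, the result covers systems in which each equation has at most $3(T-1)$ lagged outcomes.

The argument combines two observations. The first is algebraic. A valid moment function has to cancel the logistic denominators of the likelihood, and in a short panel it can only do so for all $M$ equations of a period together. The second is statistical. With many outcomes, an outcome vector almost always reveals which transition produced it. The cancellation must then take place on the rare histories where it does not.

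Our results belong to the literature on information bounds in discrete choice panels. Chamberlain (2010) showed that information vanishes outside the logit case in the static two-period model. Hahn (2001), Gu, Hahn and Kim (2023) and Dano (2023) studied the bound for the scalar dynamic logit. We are not aware of an earlier result on how the bound depends on the number of outcomes.

Section 2 states the assumptions and Section 3 outlines the argument. Section 4 contains the main results. Section 5 examines their limits, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setting, assumptions and objective

We observe $N$ independent and identically distributed individuals and omit the individual subscript. For $M\ge2$ and $T\ge3$, the model is
$$Y_{m,t}=\mathbb 1\Big\{\sum_{j=1}^M\gamma_{mj}Y_{j,t-1}+X_{m,t}'\beta_m+A_m-\epsilon_{m,t}\ge0\Big\},\qquad m=1,\dots,M,\quad t=1,\dots,T. \tag{1}$$
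The shocks are independent standard logistic variables, independent of $(Y_0,X,A)$. The econometrician observes $Y_0$, $X$ and $Y=(Y_1,\dots,Y_T)$, and leaves the distribution of $(Y_0,X,A)$ unrestricted.

Let $\Gamma=(\gamma_{mj})$ and $\mathcal Y=\{0,1\}^M$, and let $\Lambda$ be the logistic distribution function. The probability of moving from state $k$ in period $t$ to state $l$ in period $t+1$ is
$$\pi_t^{l|k}=\prod_{m=1}^M\frac{e^{l_m(z_{m,t}(k)+a_m)}}{1+e^{z_{m,t}(k)+a_m}},\qquad z_{m,t}(k)=\sum_j\gamma_{mj}k_j+x_{m,t+1}'\beta_m .$$
We write $z_t(k)$ for the vector of these indices, and $P_a$, $\mathbb E_a$ for probability and expectation given $(Y_0,X,A)=(y_0,x,a)$.

A function $\psi(Y,Y_0,X)$ is a *valid moment function* if $\mathbb E_a[\psi]=0$ for all $a\in\mathbb R^M$ and almost all $(y_0,x)$. It may depend on the true parameters. Valid functions remain valid under linear combinations, rescaling and multiplication by instruments.

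**Assumption 1.** *The outcomes are partitioned into groups, which are the vertices of a connected undirected graph. Let $\mathcal N(g)$ be the set of outcomes in group $g$ or in a group adjacent to $g$.*

*(i) For $m\in g$, we have $\gamma_{mj}=0$ if $j\notin\mathcal N(g)$, and the sums $\sum_{j\in J}\gamma_{mj}$, $J\subseteq\mathcal N(g)$, are distinct.*

*(ii) Either $T=3$, or every group has at least $T-1$ members.*

The sums in (i) are distinct for Lebesgue-almost all values of the unrestricted coefficients. Three cases are worth keeping in mind.

- With a single group, $\Gamma$ is unrestricted and $3\le T\le M+1$.
- With $T=3$, the groups may be singletons. Any connected network of reciprocal interactions is then allowed, for example a tridiagonal $\Gamma$.
- For any $T$, groups of size $T-1$ placed on a line give at most $3(T-1)$ lagged outcomes per equation, however large $M$ is.

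**Assumption 2.** *(i) Almost surely, $|z_{m,t}(k)+A_m|\le B$ for all $m$, $t$ and $k$. (ii) Almost surely, the support of $A$ given $(Y_0,X)$ contains a nonempty open set.*

Part (i) keeps each outcome's transition probabilities away from zero and one. Our bounds therefore do not come from outcomes that rarely change.

**Assumption 3.** *One of the following holds.*

*(P) There are no regressors, there is a single group, and the smallest singular value of $\Gamma$ is at least $1/H$.*

*(X) For all $r\ne t$, the vector $\big((X_{m,t}-X_{m,r})'\beta_m\big)_{m=1}^M$ has a Lebesgue density bounded by $H^M$.*

Condition (P) holds with $H=2$ if all $\gamma_{mm}\ge1$ and the off-diagonal absolute row and column sums are at most $1/2$. Condition (X) holds if the components of the vector are independent with densities bounded by $H$.

Our objective is to bound what any valid moment function can deliver. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$ and $H$.

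## 3 Outline of the argument

Take $T=3$. For a function $v$ on $\mathcal Y$, which may depend on $(y_0,x)$, let
$$\psi_v=v(Y_2)L-v(Y_1),\qquad L=\frac{\pi_0^{Y_2|Y_0}\,\pi_2^{Y_1|Y_2}\,\pi_1^{Y_3|Y_1}}{\pi_0^{Y_1|Y_0}\,\pi_1^{Y_2|Y_1}\,\pi_2^{Y_3|Y_2}} . \tag{2}$$
The fixed effects cancel from $L$, since
$$\log L=(Y_2-Y_1)'z_0(Y_0)+(Y_3-Y_2)'z_1(Y_1)+(Y_1-Y_3)'z_2(Y_2). \tag{3}$$
The numerator of $L$ is the law of a chain that generates $Y_2$ first, so $\psi_v$ is valid. Indicator functions $v$ give the moment functions of Dano (2023). Their reading as likelihood ratios is due to Dano, Honoré and Weidner (2026).

For large $M$, the two laws in (2) are nearly singular. The ratio $L$ is close to zero on typical histories and owes its unit mean to exceptional ones. We want to show that every valid moment function depends on such histories.

Given $(y_0,x,a)$, let $\mathcal R$ be the set of histories in which some outcome vector is at least as likely under an earlier transition as under its own:
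$$\mathcal R=\big\{y\in\mathcal Y^T:\ \pi_r^{y_{t+1}|y_r}\ge\pi_t^{y_{t+1}|y_t}\ \text{ for some }1\le r<t\le T-1\big\}.$$
Define the Hellinger affinity $\rho_{rt}(k,k')=\sum_l(\pi_r^{l|k}\pi_t^{l|k'})^{1/2}$. Markov's inequality, applied to the square root of the likelihood ratio, gives
$$P_a(\mathcal R)\le\sum_{1\le r<t\le T-1}\mathbb E_a[\rho_{rt}(Y_r,Y_t)]\le\rho,\qquad \rho:=\sum_{1\le r<t\le T-1}\max_{k,k'}\rho_{rt}(k,k'). \tag{4}$$

In **Step 1)** we show that a fixed share of $\mathbb E_a|\psi|$ lies on $\mathcal R$ for every valid $\psi$. In **Step 2)** we show that $\mathcal R$ is exponentially unlikely and apply Step 1) to the efficient score.

## 4 Limits to moment restrictions in the VAR(1) logit model

### 4.1 The pure model

Without regressors, the fixed effects can be removed by conditioning on $Y_0$, $Y_T$ and the multiset $\{Y_1,\dots,Y_{T-1}\}$, which records the intermediate states but not their order. In a short panel there is no other way to remove them.

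**Theorem 1.** *Suppose that there are no regressors and that Assumption 1 holds with a single group. Then $\psi$ is valid if and only if it has mean zero given $Y_0$, $Y_T$ and the multiset $\{Y_1,\dots,Y_{T-1}\}$. Moreover, every valid $\psi$ satisfies*
$$\mathbb E_a|\psi|\le2\,\mathbb E_a\big[|\psi|\mathbb 1_{\mathcal R}\big].$$

All the information thus lies in the order of the intermediate states. Outside $\mathcal R$, that order can be reconstructed from the conditioning variables and $a$.

### 4.2 The model with strictly exogenous regressors

With regressors there are valid moment functions that do not come from conditioning. We say that $x$ has *distinct indices* if $z_{m,r}(k)\ne z_{m,t}(k')$ for all $m$, all $k,k'\in\mathcal Y$ and all $1\le r<t\le T-1$. This holds almost surely under (X).

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $(y_0,x,a)$ such that $x$ has distinct indices and $8T\rho\le1$. Then every $\psi$ that is valid at $(y_0,x)$ satisfies*
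$$\mathbb E_a|\psi|\le3\,\mathbb E_a\big[|\psi|\mathbb 1_{\mathcal R}\big].$$

When $\Gamma$ is sparse, one would expect to build moment functions from a few neighboring outcomes. The obstacle is that cancelling a denominator in one equation requires summing over an outcome that also enters the adjacent equations. Their denominators must be cancelled too, and in the same order. This requirement spreads through the whole network.

For $T=3$, the proof also shows that the functions of Dano (2023) are exhaustive, even on sparse networks.

**Proposition 1.** *Suppose that $T=3$, Assumption 1 holds and $x$ has distinct indices. Then the functions valid at $(y_0,x)$ are exactly the functions $\psi_v$ in (2).*

### 4.3 Semiparametric efficiency bound

Let $V_{mj}$ be the semiparametric variance bound for $\gamma_{mj}$ when all other common parameters are known. It is the inverse of the variance of the efficient score. Treating other parameters as unknown can only raise the bound.

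**Theorem 3.** *Suppose that Assumptions 1, 2 and 3 hold. Then:*

*(a) Every square-integrable valid moment function satisfies $(\mathbb E|\psi|)^2\le Ce^{-cM}\,\mathbb E[\psi^2]$.*

*(b) For all $m$ and $j$,*
$$C^{-1}e^{cM}\le V_{mj}\le e^{CM}.$$

The limit law of any regular estimator of $\gamma_{mj}$ is a convolution of $\mathcal N(0,V_{mj})$ with another law. Any estimator, regular or not, has local asymptotic minimax quadratic risk at least $V_{mj}$ (van der Vaart, 1998, Theorems 25.20 and 25.21). The lower bound in (b) therefore applies beyond GMM. It includes cross effects, such as the stepping-stone coefficient in Dano's application.

**Remark 1 (Finite samples).** Part (a) also has content at a given $N$. Normalize a valid $\psi$ to have unit variance. Both $|N^{-1/2}\sum_i\psi_i|$ and $(N^{-1}\sum_i\psi_i^2)^{1/2}$ are at most $N^{-1/2}\sum_i|\psi_i|$, whose mean is at most $(CNe^{-cM})^{1/2}$. If $N=o(e^{cM})$, both tend to zero in probability. The standardized sample moment is then not approximately standard normal, and the sample second moment used in GMM weighting misses almost all of the true variance.

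**Example 1 (An explicit rate).** Let $T=3$, with one regressor per equation and $\beta_m=\delta\neq0$. Consider designs satisfying Assumptions 1 and 2, with distinct indices, along which $\Gamma\to0$, $A\to0$ and $(X_{m,1},X_{m,2},X_{m,3})\to(0,0,1)$ uniformly. With the other parameters known, the variance bound for $\beta_1$ converges to a limit $V$ such that
$$(\sqrt\chi-1)^2\le\tfrac14\tanh^2(\delta/2)\,V\le\chi-1,\qquad\chi=(\cosh\delta)^M .$$
For large $M$, each additional outcome multiplies the bound by about $\cosh\delta$. With $\delta=1$, $\chi$ is about $77$ at $M=10$ and about $5{,}900$ at $M=20$.

### 4.4 Connections to other works

The large variance of the particular ratio $L$ is an instance of the degeneracy of importance weights (see Chatterjee and Diaconis, 2018). That observation alone gives no lower bound. Large terms might cancel in linear combinations, and there might be valid functions of a different form. Theorem 2 excludes both possibilities. Its proof uses the analysis of poles that Dano (2023) employs to construct moment functions and to count them in scalar models.

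In the pure model, reconstructing the order of the states resembles the hidden Hamiltonian cycle problem of Bagaria et al. (2020), whose recovery threshold is also governed by a Hellinger affinity. Here recovery works against the econometrician, because it makes the conditional likelihood nearly degenerate.

Graham (2016) obtains local restrictions in a dynamic network model by conditioning on neighborhoods that stay unchanged. Such arguments need indices that repeat over time, which (X) rules out. This is also why (P) is confined to a single group.

## 5 Longer panels and approximate restrictions

### 5.1 Longer panels

A restriction like Assumption 1(ii) is necessary for Theorem 3(a). Let $d=\max_g|\mathcal N(g)|$.

**Proposition 2.** *Suppose that Assumptions 1(i) and 2(i) hold and that $2^T>(2T+1)^d$. Then some valid $\psi$ satisfies*
$$(\mathbb E|\psi|)^2\ge\Lambda(-B)^{d^2T}\,\mathbb E[\psi^2]>0.$$

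The constant does not depend on $M$. For groups of size $b$ on a line, Theorem 3(a) holds under (X) when $T\le b+1$, and fails for large $M$ once $T$ exceeds a constant multiple of $b\log b$. Its range is therefore sharp up to a logarithmic factor. We make no claim about the information in these longer panels.

### 5.2 Approximate restrictions

Theorem 3(b) concerns the limit $N\to\infty$. At moderate sample sizes, an estimator can do much better by accepting a small bias, as in approximate functional differencing (Dhaene and Weidner, 2023; Beyhum et al., 2026). An elementary example is the static conditional logit applied to two distant periods.

Fix an equation $m$ with $K$ regressors and coefficient vector $\vartheta_0=(\gamma_{m1},\dots,\gamma_{mM},\beta_m')'$. Let $W=\big((Y_0-Y_{T-1})',(X_{m,1}-X_{m,T})'\big)'$. Let $\hat\vartheta$ maximize the sample average of
$$\mathbb 1\{Y_{m,1}\ne Y_{m,T}\}\,\log\Lambda\big((2Y_{m,1}-1)W'\vartheta\big)$$
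over $\|\vartheta\|_1\le B$.

**Proposition 3.** *Suppose that Assumption 2(i) holds and that $\lambda=\frac14\max_{m'}\sum_j|\gamma_{m'j}|<1$. Suppose also that the regressors are bounded by $B$, that $\|\vartheta_0\|_1\le B$, and that the eigenvalues of $\mathbb E[WW']$ are at least $1/B$. Then, with $C$ depending only on $B$ and $K$,*
$$\mathbb E\|\hat\vartheta-\vartheta_0\|^2\le C\big(M^2/N+M\lambda^{2(T-2)}\big).$$

Take $T=M+1$ in a design that satisfies both sets of assumptions. The mean squared error is then of order $M^2/N$ up to an exponentially small term. Removing that term altogether, as a regular estimator must, raises the asymptotic variance to at least $e^{cM}/C$.

## 6 Conclusion

Moment restrictions for the VAR(1) logit model exist in every dimension. Under Assumptions 1–3, however, all of them rest on exponentially rare histories, and the efficiency bound grows exponentially with the number of outcomes. No improvement of the existing constructions can change this within the panel lengths we cover.

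Two questions remain open. One is the size of the bound for unrestricted $\Gamma$ when $T>M+1$. The other is the best trade-off between bias and variance at a given sample size.

## References

Bagaria, V., Ding, J., Tse, D., Wu, Y., and Xu, J. (2020). Hidden Hamiltonian cycle recovery via linear programming. *Operations Research*, 68.

Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica*, 78.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

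Dano, K., Honoré, B. E., and Weidner, M. (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. *SERIEs*, 14.

Graham, B. S. (2016). Homophily and transitivity in dynamic network formation. NBER Working Paper 22186.

Gu, J., Hahn, J., and Kim, K. I. (2023). The information bound of a dynamic panel logit model with fixed effects: Corrigendum. *Econometric Theory*, 39.

Hahn, J. (2001). The information bound of a dynamic panel logit model with fixed effects. *Econometric Theory*, 17.

Honoré, B. E. and Kyriazidou, E. (2019). Panel vector autoregressions with binary data. In *Panel Data Econometrics: Theory*. Academic Press.

Honoré, B. E. and Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. *Review of Economic Studies*, 92.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. *Journal of Econometrics*, 229.

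van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

## A Two lemmas on rational fractions

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *For each $m=1,\dots,b$, let $r_{m,1},\dots,r_{m,h}$ be distinct reals. Let $D_t=\prod_{m=1}^b(u_m-r_{m,t})$.*

*(a) If $b\ge h-1$, then $D_1,\dots,D_h$ are linearly independent.*

*(b) Let $b\ge h$ and let $q$ be multi-affine. Suppose that, for every choice of distinct $m_1,\dots,m_h$, $q$ vanishes identically after substituting $u_{m_t}=r_{m_t,t}$ for $t=1,\dots,h$. Then $q\in\operatorname{span}(D_1,\dots,D_h)$.*

*Proof.* (a) Fix $t$. Assign a different variable to each $s\neq t$ and set it equal to its root in $D_s$. This annihilates every $D_s$ except $D_t$.

(b) We use induction on $h$. If $h=1$, each $u_m-r_{m,1}$ divides $q$, so $q$ is a multiple of $D_1$.

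Let $h\ge2$ and $D_t'=\prod_{m<b}(u_m-r_{m,t})$. By the induction hypothesis, for each $s$ the restriction of $q$ to $u_b=r_{b,s}$ lies in $\operatorname{span}(D_t':t\ne s)$. Since $q$ is affine in $u_b$, two such restrictions determine it. Hence $q=\sum_t\ell_t(u_b)D_t'$ for affine functions $\ell_t$. The $D_t'$ are independent by (a), so $\ell_s(r_{b,s})=0$ for every $s$. Thus $\ell_sD_s'$ is a multiple of $D_s$. ∎

Put $u_m=e^{a_m}$ and $u^k=\prod_mu_m^{k_m}$. For a group $g$, let
$$u_g^k=\prod_{m\in g}u_m^{k_m},\qquad D_{g,t}(k)=\prod_{m\in g}\big(1+e^{z_{m,t}(k)}u_m\big),\qquad D_t(k)=\prod_gD_{g,t}(k).$$
For a set of periods $S\subseteq\{1,\dots,T-1\}$, states $\mathbf k=(k_t)_{t\in S}$ and a set of groups $G$, let
$$f^G_{S,\mathbf k}=\prod_{g\in G}\prod_{t\in S}\frac{u_g^{k_t}}{D_{g,t}(k_t)} .$$
We omit $G$ when it contains all groups.

**Lemma 2.** *Suppose that Assumption 1 holds and that $x$ has distinct indices.*

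*(a) Let $G$ be connected and $\emptyset\ne G_0\subseteq G$. Let $\mathcal K$ be the set of $\mathbf k\in\mathcal Y^S$ that take prescribed values on the groups in $G_0$ and on the groups outside $G$. If $\sum_{\mathbf k\in\mathcal K}f^G_{S,\mathbf k}\,q_{\mathbf k}=0$, with each $q_{\mathbf k}$ multi-affine in the variables of $G$, then every $q_{\mathbf k}$ is zero.*

*(b) Let $h\ge1$. If $\sum_{|S|=h}\sum_{\mathbf k\in\mathcal Y^S}f_{S,\mathbf k}\,q_{S,\mathbf k}=0$, with each $q_{S,\mathbf k}$ multi-affine, then $q_{S,\mathbf k}\in\operatorname{span}(D_t(k_t):t\in S)$ for all $S$ and $\mathbf k$.*

*Proof.* Part (a) is trivial for $S=\emptyset$. Fix $S\neq\emptyset$ and assume (a) for smaller sets of periods. We prove both parts together. For (b), let $G$ contain all groups, let $G_0=\emptyset$, and write $q_{\mathbf k}=q_{S,\mathbf k}$.

*Decomposition.* The polynomials $D_{g,t}(k_t)$, $t\in S$, are independent by Lemma 1(a). Choose a complement $E_{g,\mathbf k}$ of their span among the multi-affine polynomials in the variables of $g$. If $E_{g,\mathbf k}\ne0$, then $|g|\ge|S|$. Indeed, the only other case allowed by Assumption 1 is $|g|=1$ and $|S|=2$, where the complement is zero.

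A *labeling* is a map $e:G\to S\cup\{*\}$. Taking tensor products over groups, we can write
$$q_{\mathbf k}=\sum_eq_{\mathbf k,e},\qquad q_{\mathbf k,e}=r_{\mathbf k,e}\prod_{g:\,e_g\ne*}D_{g,e_g}(k_{e_g}),\qquad r_{\mathbf k,e}\in\bigotimes_{g:\,e_g=*}E_{g,\mathbf k},$$
where $r_{\mathbf k,e}$ is a scalar if $e$ has no star. We call $f^G_{S,\mathbf k}q_{\mathbf k,e}$ the *term* $(\mathbf k,e)$. In this term, a group with label $t$ has no period-$t$ denominator.

A group is *frozen* under $e$ if it belongs to $G_0$, has label $*$, or has a neighbor in $G$ with a different label. We claim that $q_{\mathbf k,e}=0$ whenever $e$ has a frozen group. This proves (a), where every labeling has one. It also proves (b), where by connectedness the only labelings without one are the constant labelings $e\equiv t$, $t\in S$.

Suppose that the claim fails. Among the nonzero terms with a frozen group, choose $(\mathbf k^\circ,e)$ with the most stars and, subject to this, the most frozen groups.

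*Residues.* For each frozen $g$, assign distinct outcomes $m_t\in g$ to the periods $t\in S\setminus\{e_g\}$. Take the residue in $u_{m_t}$ at $-\exp(-z_{m_t,t}(k^\circ_t))$, and evaluate the other variables of $g$ at positive numbers. Let $\operatorname{Res}$ be the linear operation that does this for all frozen groups.

The choices can be made so that $\operatorname{Res}$ does not annihilate the term $(\mathbf k^\circ,e)$. Its poles are simple and its monomial factors do not vanish at the points used, so we only need $r_{\mathbf k^\circ,e}$ to be nonzero there. For a starred group, Lemma 1(b) shows that the available evaluations span the dual of $E_{g,\mathbf k^\circ}$. Their products span the dual of the tensor product, so a suitable choice exists.

In (b), $e$ has either a star or two adjacent groups with different labels. Hence $\operatorname{Res}$ takes a residue for every period in $S$. Since the indices are distinct, it annihilates all summands belonging to other sets of $h$ periods.

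Now let $(\mathbf k,e')$ be a term that survives $\operatorname{Res}$. It must have all the poles used. By Assumption 1(i) and distinct indices, for every $g$ frozen under $e$,
$$e'_g\in\{e_g,*\},\qquad\text{and}\qquad k_t=k_t^\circ\ \text{ on }\mathcal N(g)\ \text{ for all }t\in S\setminus\{e_g\}. \tag{5}$$

*Surviving terms have $e'=e$.* By (5), $e'$ has a star wherever $e$ does. It has no other star, by our choice of $e$. So $e'=e$ on all groups frozen under $e$. A neighbor with a different label is itself frozen, and therefore these groups are also frozen under $e'$. By our choice of $e$ again, the two labelings have the same frozen groups.

Under both labelings, an unfrozen group shares its label with all its neighbors in $G$. Following a shortest path to a frozen group gives $e'=e$.

*Surviving terms have $\mathbf k=\mathbf k^\circ$ on every frozen group $g$.* For periods other than $e_g$, this is (5). Suppose that $e_g=t\in S$. If $g\in G_0$, the value of $k_t$ on $g$ is prescribed. Otherwise $g$ has a frozen neighbor whose label is not $t$, and (5) for that neighbor fixes $k_t$ on $g$.

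*Induction.* Let $G_1,\dots,G_n$ be the connected components of the unfrozen groups. Each $G_i$ has a single label $t_i\in S$, which its frozen neighbors share. After applying $\operatorname{Res}$, the assumed identity becomes
$$\sum_{\mathbf k}c_{\mathbf k}\prod_{i=1}^n\Big(f^{G_i}_{S\setminus\{t_i\},\mathbf k}\prod_{g\in G_i}u_g^{k_{t_i}}\Big)=0,\qquad c_{\mathbf k^\circ}\ne0, \tag{6}$$
where the sum runs over surviving terms.

These $\mathbf k$ differ only on $G_1,\dots,G_n$, and the $i$-th factor depends only on their values on $G_i$. As $G$ is connected, some group in $G_i$ has a frozen neighbor. By (5), its values are fixed in all periods of $S\setminus\{t_i\}$. Part (a) for $G_i$ and $S\setminus\{t_i\}$ shows that the $i$-th factors are linearly independent as the values on $G_i$ vary. Different components involve disjoint variables, so the products in (6) are linearly independent as well. This contradicts $c_{\mathbf k^\circ}\ne0$. If $n=0$, (6) reads $c_{\mathbf k^\circ}=0$, which is again a contradiction. ∎

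## B Proof of Theorem 1

Without regressors, $D_t(k)=D(k)$. For a multiset $\mathfrak m$ of states, let $f_{\mathfrak m}=\prod_{k\in\mathfrak m}u^k/D(k)$, with factors repeated according to multiplicity. With $\mathfrak m=\{y_1,\dots,y_{T-1}\}$,
$$P_a(y)=\exp\Big(\sum_{t=1}^Ty_t'\Gamma y_{t-1}\Big)\frac{f_{\mathfrak m}\,u^{y_T}}{D(y_0)} .$$
Thus $(\mathfrak m,y_T)$ is sufficient for $a$. Since $T-1\le M$, the first assertion follows once we show that, for each $h\le M$, the functions $f_{\mathfrak m}u^l$ with $|\mathfrak m|=h$ and $l\in\mathcal Y$ are linearly independent.

This is clear for $h=0$. For $h\ge1$, suppose that $\sum_{|\mathfrak m|=h}f_{\mathfrak m}q_{\mathfrak m}=0$ with multi-affine $q_{\mathfrak m}$. Fix $\mathfrak m$ and assign a different variable to each of its distinct states. For a state $k$ of multiplicity $\mu$, extract the Laurent coefficient of order $-\mu$ in the assigned variable at the root of $D(k)$.

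Every other multiset of size $h$ contains one of these states with smaller multiplicity. By Assumption 1(i), its summand is annihilated. Hence $q_{\mathfrak m}$ vanishes at these roots, for every assignment. Lemma 1(b) gives $q_{\mathfrak m}=\sum_k\alpha_{\mathfrak m,k}D(k)$, where $k$ runs over the distinct states of $\mathfrak m$. The identity becomes
$$\sum_{\mathfrak m}\sum_k\alpha_{\mathfrak m,k}\,f_{\mathfrak m-k}\,u^k=0,$$
where $\mathfrak m-k$ has one copy of $k$ removed. The map $(\mathfrak m,k)\mapsto(\mathfrak m-k,k)$ is injective. By induction, all $\alpha_{\mathfrak m,k}$ vanish.

For the inequality, let $y\notin\mathcal R$. For each $t\le T-1$, the state $y_t$ is the unique maximizer of $k\mapsto\pi^{y_{t+1}|k}$ over $\{y_1,\dots,y_t\}$. We can therefore recover $y_{T-1},y_{T-2},\dots,y_1$ in turn from $(\mathfrak m,y_T)$. So each class of histories with a common value of $(\mathfrak m,y_T)$ has at most one member outside $\mathcal R$. As $\psi(y)P_a(y)$ sums to zero over each class,
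$$\mathbb E_a[|\psi|\mathbb 1_{\mathcal R^c}]\le\mathbb E_a[|\psi|\mathbb 1_{\mathcal R}].\qquad∎$$

## C Proofs of Theorem 2 and Proposition 1

All probabilities in this section are evaluated at the given $a$, while $u$ remains a free variable.

**A recursion.** Let $F_{S,\mathbf k,l}(u)$ be the function $f_{S,\mathbf k}u^l$ divided by its value at $u=e^a$. For $t\in S$, the identity $\sum_le^{l'z_t(k_t)}u^l=D_t(k_t)$ gives
$$\sum_l\pi_t^{l|k_t}F_{S,\mathbf k,l}=F_{S\setminus\{t\},\mathbf k_{-t},k_t}. \tag{7}$$
For $h=T-1,\dots,0$, we construct weights $w_h$ such that
$$\sum_{|S|=h}\sum_{\mathbf k,l}w_h(S,\mathbf k,l)\,F_{S,\mathbf k,l}=0. \tag{8}$$

For $h=T-1$, the pair $(\mathbf k,l)$ is a history $y$, and we set $w_{T-1}=\psi(y)P_a(y)$. Then (8) is the validity of $\psi$, after removing the common first-period denominator.

Given $w_h$ with $h\ge1$, Lemma 2(b) provides numbers $\alpha(S,\mathbf k;t)$ such that
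$$w_h(S,\mathbf k,l)=\sum_{t\in S}\alpha(S,\mathbf k;t)\,\pi_t^{l|k_t}. \tag{9}$$
Send $\alpha(S,\mathbf k;t)$ to the triple $(S\setminus\{t\},\mathbf k_{-t},k_t)$, and let $w_{h-1}$ be the sum of the numbers that a triple receives. By (7), $w_{h-1}$ satisfies (8). Monomials are linearly independent, so $w_0=0$.

**Proof of Theorem 2.** For each $(S,\mathbf k)$, partition $\mathcal Y$ into cells $\mathcal C_t$, $t\in S$. Assign $l$ to the period that maximizes $\pi_t^{l|k_t}$, and break ties in favor of the earliest period. As in (4), the complement of $\mathcal C_t$ has probability at most $\rho$ under $\pi_t^{\cdot|k_t}$. Writing $\alpha_t=\alpha(S,\mathbf k;t)$, the triangle inequality and (9) yield
$$\sum_{t\in S}\Big|\sum_{l\in\mathcal C_t}|w_h(S,\mathbf k,l)|-|\alpha_t|\Big|\le2\sum_{t\in S}|\alpha_t|\sum_{l\notin\mathcal C_t}\pi_t^{l|k_t}\le2\rho\sum_{t\in S}|\alpha_t|. \tag{10}$$

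Give a triple with $|S|=h$ the sign $+1$ if $S=\{1,\dots,h\}$ and the sequence $(k_1,\dots,k_h,l)$ satisfies none of the inequalities that define $\mathcal R$. Give all other triples the sign $-1$.

Give $\alpha(S,\mathbf k;t)$ the sign $+1$ if $S=\{1,\dots,h\}$, $t=h$, and it is sent to a triple of sign $+1$. Otherwise give it the sign $-1$. By the tie-breaking rule, $(S,\mathbf k,l)$ has the same sign as $\alpha(S,\mathbf k;t)$ whenever $l\in\mathcal C_t$.

With sums over all objects having $|S|=h$, define
$$\mu_h=\sum|w_h|,\qquad\nu_h=\sum|\alpha|,\qquad\Phi_h=\sum\pm|w_h|,\qquad\Psi_h=\sum\pm|\alpha|,$$
where $\pm$ is the sign just assigned. Summing (10) gives
$$(1-2\rho)\nu_h\le\mu_h,\qquad\Phi_h\le\Psi_h+2\rho\nu_h .$$
A triple of sign $+1$ receives exactly one number of sign $+1$, and a triple of sign $-1$ receives none. The triangle inequality therefore gives
$$\mu_{h-1}\le\nu_h,\qquad\Psi_h\le\Phi_{h-1}.$$

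It follows that $\nu_h\le(1-2\rho)^{-(T-h)}\mu_{T-1}$. Since $\Phi_0=0$ and $8T\rho\le1$,
$$\Phi_{T-1}\le2\rho\sum_{h=1}^{T-1}\nu_h\le\big[(1-2\rho)^{-(T-1)}-1\big]\mu_{T-1}\le\tfrac13\mu_{T-1}.$$
Finally, $\mu_{T-1}=\mathbb E_a|\psi|$ and $\Phi_{T-1}=\mathbb E_a|\psi|-2\,\mathbb E_a[|\psi|\mathbb 1_{\mathcal R}]$. Rearranging proves the theorem. ∎

**Proof of Proposition 1.** When $T=3$, each triple with $|S|=1$ receives exactly one number. By (9), $w_1(\{t\},k,l)=\alpha_t(k)\pi_t^{l|k}$ for some functions $\alpha_1,\alpha_2$. The condition $w_0=0$ means that $\alpha_1=-\alpha_2$. Substituting into (9) with $h=2$ gives
$$\psi(y)P_a(y)=\alpha_2(y_2)\,\pi_2^{y_1|y_2}\pi_1^{y_3|y_1}-\alpha_2(y_1)\,\pi_1^{y_2|y_1}\pi_2^{y_3|y_2}.$$
Thus $\psi=\psi_v$ with $v(k)=\alpha_2(k)/\pi_0^{k|y_0}$. The converse was shown in Section 3. ∎

## D Proofs of Theorem 3 and Example 1

Let $p=\Lambda(-B)$ and $\kappa=\Lambda'(B)/8$. Assumption 1 implies $T\le M+1$, so powers of $T$ can be absorbed in the constants $c$ and $C$.

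**Part (a).** Let $\varphi(s)=\log(1+e^s)$. Two Bernoulli laws with logits $s$ and $s'$ have log-affinity
$$\varphi\Big(\frac{s+s'}2\Big)-\frac{\varphi(s)+\varphi(s')}2.$$
Since $\varphi''\ge\Lambda'(B)$ on $[-B,B]$, and affinities multiply over independent coordinates,
$$\rho_{rt}(k,k')\le\exp\big(-\kappa\|z_r(k)-z_t(k')\|^2\big). \tag{11}$$

Under (P), the squared norm in (11) is at least $H^{-2}$ times the number of coordinates in which $k$ and $k'$ differ. Given the past, the coordinates of $Y_t$ are independent, and each differs from that of $Y_r$ with probability at least $p$. By (4),
$$P_a(\mathcal R)\le T^2\big(1-p+pe^{-\kappa/H^2}\big)^M .$$
Theorem 1 and the Cauchy–Schwarz inequality give (a).

Under (X), choose $\eta>0$ such that $3H\sqrt{2\pi e\eta}=e^{-1}$. A ball of radius $\sqrt{\eta M}$ in $\mathbb R^M$ has volume at most $(2\pi e\eta)^{M/2}$, and $\Gamma(k-k')$ takes at most $3^M$ values. For each $r<t$, the density bound therefore gives
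$$P\Big(\min_{k,k'}\|z_r(k)-z_t(k')\|^2\le\eta M\Big)\le e^{-M}.$$
By (11), $\mathbb E[\rho]\le T^2(e^{-\kappa\eta M}+e^{-M})$.

If $8T\rho\le1$, Theorem 2 and (4) give $(\mathbb E_a|\psi|)^2\le9\rho\,\mathbb E_a[\psi^2]$. If $8T\rho>1$, we use $(\mathbb E_a|\psi|)^2\le\mathbb E_a[\psi^2]$. In both cases $(\mathbb E_a|\psi|)^2\le8T\rho\,\mathbb E_a[\psi^2]$. Applying Cauchy–Schwarz over $(Y_0,X,A)$ gives
$$(\mathbb E|\psi|)^2\le8T\,\mathbb E[\rho]\,\mathbb E[\psi^2],$$
which proves (a).

**Part (b), lower bound.** The score for $\gamma_{mj}$ is
$$s=\mathbb E\Big[\sum_{t=1}^TY_{j,t-1}\big(Y_{m,t}-\Lambda(z_{m,t-1}(Y_{t-1})+A_m)\big)\,\Big|\,Y,Y_0,X\Big],$$
so $|s|\le T$. As usual in mixture models, the nuisance tangent space is the closure of the set of functions $\mathbb E[\xi(Y_0,X,A)\mid Y,Y_0,X]$, with $\xi$ bounded and of mean zero. The efficient score $s^*$ is the residual from projecting $s$ on this space, and $V_{mj}^{-1}=\mathbb E[s^{*2}]$.

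The function $s^*$ has mean zero and is uncorrelated with every such $\xi$. Hence $\mathbb E[s^*\mid Y_0,X,A]=0$ almost surely. The map $a\mapsto\mathbb E_a[s^*]$ is real analytic, so Assumption 2(ii) implies that $s^*$ is valid. By part (a),
$$V_{mj}^{-1}=\mathbb E[s^*s]\le T\,\mathbb E|s^*|\le T\big(Ce^{-cM}V_{mj}^{-1}\big)^{1/2}.$$
Therefore $V_{mj}\ge e^{cM}/(CT^2)$.

**Part (b), upper bound.** Let $k$ be the state whose coordinates all equal $Y_{j,0}$. Let $\psi$ be the function (2), built on the first three periods, with $v=\mathbb 1\{\cdot=k\}$. By (3), on the event $Y_2=k$,
$$\frac{\partial\log L}{\partial\gamma_{mj}}=\begin{cases}Y_{m,3}Y_{j,1}&\text{if }Y_{j,0}=0,\\(1-Y_{m,3})(1-Y_{j,1})&\text{if }Y_{j,0}=1.\end{cases}$$
Both laws in (2) give every three-period history probability at least $p^{3M}$. Hence $\mathbb E[\partial\psi/\partial\gamma_{mj}]\ge p^{3M}$ and $|\psi|\le p^{-3M}$.

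Differentiating the moment condition gives $\mathbb E[\partial\psi/\partial\gamma_{mj}]=-\mathbb E[\psi s]$. This equals $-\mathbb E[\psi s^*]$, because $\psi$ is orthogonal to the nuisance tangent space. By Cauchy–Schwarz, $V_{mj}\le p^{-12M}$. ∎

**Example 1.** The efficient score is valid, so Proposition 1 shows that the information given $(y_0,x)$ is
$$\max_{v\neq0}\ \frac{(\mathbb E[\partial\psi_v/\partial\beta_1\mid y_0,x])^2}{\mathbb E[\psi_v^2\mid y_0,x]}.$$
In the limit, $Y_1$ and $Y_2$ are uniform on $\mathcal Y$, the $Y_{m,3}$ are Bernoulli with mean $\Lambda(\delta)$, and all are independent. Moreover $L=\exp\big(\delta\sum_m(Y_{m,1}-Y_{m,3})\big)$. Direct calculation gives
$$\mathbb E[L^2]=\chi,\qquad\mathbb E[\partial\psi_v/\partial\beta_1]=\tfrac12\tanh(\delta/2)\,\mathbb E[v(Y_1)].$$
The triangle inequality gives $\mathbb E[\psi_v^2]\ge(\sqrt\chi-1)^2\,\mathbb E[v(Y_1)^2]$. This yields the lower bound on $V$. It also shows that the limiting quadratic form is positive definite, which justifies passing to the limit in the maximum. The choice $v\equiv1$ has variance $\chi-1$ and yields the upper bound. ∎

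## E Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Outcome 1 appears in at most $d$ equations. Together they involve a set $J$ of at most $d^2$ outcomes. Set the outcomes in $J\setminus\{1\}$ to zero in periods $1,\dots,T$, and consider the likelihood contribution of these equations for each of the $2^T$ paths of outcome 1.

In each equation and period, the denominator takes at most two forms. The contribution of equation $m$ is therefore a polynomial in $u_m$ of degree at most $2T$ over a fixed denominator. So the $2^T$ joint contributions lie in a space of dimension at most $(2T+1)^d$, and they satisfy a linear relation. Normalize its coefficients $\phi$ so that $\max|\phi|=1$. Gaussian elimination gives a choice that is measurable in $(y_0,x)$. Define
$$\psi=\phi(Y_{1,1},\dots,Y_{1,T})\,\mathbb 1\{Y_{j,t}=0\text{ for all }j\in J\setminus\{1\}\text{ and }t\ge1\}.$$

The other equations do not involve outcome 1, so summing first over its path shows that $\psi$ is valid. Each configuration of the outcomes in $J$ has probability at least $\Lambda(-B)^{d^2T}$. Hence $\mathbb E|\psi|\ge\Lambda(-B)^{d^2T}$. The claim follows because $\mathbb E[\psi^2]\le\mathbb E|\psi|$. ∎

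**Proof of Proposition 3.** The gradient of one observation's contribution at $\vartheta_0$ is
$$\psi=\mathbb 1\{Y_{m,1}\ne Y_{m,T}\}\big(Y_{m,1}-\Lambda(W'\vartheta_0)\big)W.$$
Let $p_t=\Lambda(z_{m,t-1}(Y_{t-1})+a_m)$. Then
$$p_1(1-p_T)\big(1-\Lambda(W'\vartheta_0)\big)=(1-p_1)\,p_T\,\Lambda(W'\vartheta_0).$$
Let $Q(Y_{T-1})$ be this common value multiplied by $W$. It follows that
$$\mathbb E_a[\psi]=\mathbb E_a[Q(Y_{T-1})\mid Y_{m,1}=1]-\mathbb E_a[Q(Y_{T-1})\mid Y_{m,1}=0].$$

We use the standard Dobrushin coupling, running the two conditional chains with the same shocks apart from $\epsilon_{m,1}$. As $\Lambda'\le1/4$, the largest probability that a coordinate differs is multiplied by at most $\lambda$ in each period. It is therefore at most $\lambda^{T-2}$ in period $T-1$. For each component of $Q$, the Lipschitz constants in the coordinates of $Y_{T-1}$ sum to at most $C$. Hence every component of $\mathbb E[\psi]$ is at most $C\lambda^{T-2}$ in absolute value. The sample mean $\bar\psi$ thus satisfies
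$$\mathbb E\|\bar\psi\|^2\le CM\big(N^{-1}+\lambda^{2(T-2)}\big).$$

The matrix $\mathbb E[\mathbb 1\{Y_{m,1}\ne Y_{m,T}\}WW']$ has eigenvalues at least $\Lambda(-B)/B$. By Chebyshev's inequality in Frobenius norm, the eigenvalues of its sample analog are at least half this number, except on an event of probability at most $CM^2/N$.

Off that event, the objective is uniformly strongly concave on the parameter set, because $W'\vartheta$ is bounded there. This gives $\|\hat\vartheta-\vartheta_0\|\le C\|\bar\psi\|$. On that event, $\|\hat\vartheta-\vartheta_0\|\le2B$. Taking expectations completes the proof. ∎
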